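\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hsigma}{\widehat{\sigma}}
\newcommand{\unk}{\mathord{?}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Efficient Bayesian Social Learning Beyond Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Gale and Kariv, Bayesian agents with private signals repeatedly vote on an unknown state and observe the votes of their neighbors. Kanoria and Tamuz showed that on a tree of maximum degree $d$, an agent can compute her votes up to time $t$ with effort $2^{O(td)}$. On general graphs the known bound is doubly exponential in $t$.

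We remove the assumption on the graph. On every graph of maximum degree $d$, and for almost every prior, a randomized algorithm computes the exact Bayesian votes with expected effort $2^{O(dt^3)}$. If the payoffs fluctuate slightly from round to round, the expected effort is $2^{O(td)}$ on every graph. With such fluctuations we also lower the effort on trees to $2^{O(t\log d)}$, for any fixed probability of failure.

The exponent $dt^3$ is optimal under the randomized exponential time hypothesis, in the setting where some agents may follow fixed public rules. Both our theorem and the tree algorithm cover this setting. In it, doubly exponential effort is necessary if one insists on every prior, or on a worst-case bound over the observations.
\end{abstract}

\section{Introduction}

Picture the farmers of a valley, each of whom must settle before spring on one of two varieties of wheat. Each has grown a small trial plot. Every week she tells a few friends which variety she now favors, hears what they favor, and thinks again. Her friends have friends in common. So when three of them change their minds on the same day, she may be hearing three pieces of news, or one piece three times. A Bayesian farmer has to weigh these possibilities exactly. We ask how much computation this takes.

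The model is due to Gale and Kariv~\cite{GK}. On a graph of maximum degree $d$, an agent can find her vote at time $t$ by enumerating all signals within distance $t$, at a cost of $2^{O((d-1)^t)}$. Kanoria and Tamuz~\cite[Theorem 4.5]{KT} reduced this to $2^{O(td)}$ on trees, using the dynamic cavity method of Kanoria and Montanari~\cite{KM}. The method relies on the conditional independence of the branches around an agent. Its extension to graphs with loops costs a factor exponential in the number of nearby nodes whose removal leaves a tree. In general this is again doubly exponential in $t$.

Efficient algorithms are also known for complete graphs~\cite{MT}, for transitive observation structures~\cite{HJMR1}, and for Gaussian signals when agents reveal their estimates~\cite{MOT}. For general networks, H\k{a}z{\l}a, Jadbabaie, Mossel and Rahimian proved that the agents' problem is NP-hard~\cite{HJMR1}, and in fact PSPACE-hard~\cite{HJMR2}. These are worst-case results, and \cite{HJMR1} raises the question of what happens for likely signals. As far as we know, enumeration has remained the best way to compute the exact votes on general graphs of bounded degree.

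We give an algorithm whose effort is singly exponential on every graph of bounded degree. Our main result, Theorem~\ref{thm:main}, is that for almost every prior an agent can compute her exact votes up to time $t$ with expected effort $2^{O(dt^3)}$. The graph may have any number of short loops, directed edges and widely observed hubs. The algorithm is randomized. Whatever the agent has observed, it errs with probability at most $\delta$, at the price of a factor $\log(2/\delta)$ in the effort.

We next let the reward for a correct vote fluctuate slightly and publicly between rounds. The same algorithm then has expected effort $2^{O(td)}$, so the bound of Kanoria and Tamuz holds on all graphs (Theorem~\ref{thm:fluct}). On trees, combining sampling with the cavity method removes the exponential dependence on the degree (Theorem~\ref{thm:tree}). Table~\ref{tab} compares the bounds.

\begin{table}[ht]
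\centering\small
\begin{tabular}{l|l|l|l}
Graph & Setting & Effort & \\ \hline
tree & every prior & $2^{O(td)}$ & \cite{KT}\\
any & every prior & $2^{O((d-1)^t)}$ & \cite{KT}\\ \hline
any & almost every prior & $2^{O(dt^3)}$ in expectation & Theorem~\ref{thm:main}\\
any & fluctuating payoffs & $2^{O(td)}$ in expectation & Theorem~\ref{thm:fluct}\\
tree & fluctuating payoffs, failure probability $\eps$ & $2^{O(t\log d)}\eps^{-3}$ & Theorem~\ref{thm:tree}
\end{tabular}
\caption{\small Effort per agent up to time $t$, for maximum degree $d\ge3$.}
\label{tab}
\end{table}

The main result differs from the tree theorem in that its exponent is $dt^3$, it omits a null set of priors (which may contain the uniform prior), and it bounds the expected effort. Theorem~\ref{thm:lower} shows that all three differences are unavoidable under the randomized exponential time hypothesis. The hard networks contain agents who follow fixed public rules. Such agents are allowed in our main result and in \cite[Remark 4.6]{KT}. We do not know whether the lower bounds hold without them.

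The algorithm simulates the network on randomly drawn signals. It fills in the agents' decision rules only where the sample certifies the decision, and marks the other simulated votes as unknown. Two facts make this work. First, as the prior varies, only $2^{O(dt^2)}$ different systems of decision rules arise, so for most priors no agent is ever extremely close to indifference. Second, the share of undecided cases falls almost in inverse proportion to the sample size. This is just fast enough to pay for doubling the sample until the agent's own case is decided.

The closest precedent is the work of Aaronson~\cite{Aar}, who simulates two Bayesian agents by sampling, after adding noise to their messages to remove knife-edge decisions. Liu~\cite{Liu} shows that a single decision maker with few possible observations can act almost optimally by sampling, while exact choice is hard. Our use of random parameters is a smoothed analysis in the sense of Spielman and Teng~\cite{ST}. Bounding the gap between the two best options, and raising the precision until the winner is certified, follows Beier and V\"ocking~\cite{BV}. Counting sign patterns layer by layer is a standard way to bound the VC dimension of neural networks~\cite{BMM}.

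\section{Model}

\begin{itemize}
\item The state $s$ lies in a finite set $\cS$ of size $k\ge2$. It is drawn from a prior $\pi$ with full support. Sets of priors are measured by the uniform probability measure on the simplex.

\item Agents are the nodes of a finite or countable graph $G=(V,E)$, directed or undirected. Agent $j$ observes the set of agents $\partial j$. We assume $|\partial j|\le d$, where $d\ge2$.

\item Agent $j$ has a private signal $x_j$ in a finite set $\cX$, with $|\cX|\ge2$. Given $s$, the signals are independent with law $\mu(\cdot\,|\,s)$. Constants in $O(\cdot)$ depend only on $\cS$, $\cX$ and $\mu$.

\item At time $r=0,1,\dots$ agent $j$ casts a vote $\sigma_j(r)\in\cS$. We write $\sigma_j^r=(\sigma_j(0),\dots,\sigma_j(r))$. Her \emph{history} at time $r$ is $H_j(r)=(x_j,\sigma_{\partial j}^{r-1})$, an element of $\cX\times\cS^{r|\partial j|}$. When $j$ and $r$ are understood we put
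\[
P_s(h)=\P[H_j(r)=h\,|\,s],\qquad m(h)=\sum_{s\in\cS}P_s(h).
\]
The history $h$ is \emph{feasible} if $m(h)>0$.

\item A Bayesian agent votes $\sigma_j(r)=g_{j,r}(H_j(r))$, where
\[
g_{j,r}(h)=\argmax_{s\in\cS}\;w_r(s)P_s(h)
\]
for a vector of \emph{weights} $w_r\in(0,1]^{\cS}$. Ties are broken by a fixed function of $j,r,h$ and the set of maximizers. In the \emph{standard model}, that of \cite{KT}, a correct vote pays one and a wrong vote pays zero, so $w_r=\pi$ for all $r$.

\item A random vector in $(0,1]^{\cS}$ is \emph{$\rho$-smooth} if its coordinates are independent and have densities at most $\rho$. Under \emph{fluctuating payoffs}, a correct vote for $s$ at time $r$ pays $w_r(s)/\pi(s)$. Here $w_0,w_1,\dots$ are publicly announced $\rho$-smooth vectors, independent of each other, of the state and of the signals. For example, payoffs uniform on $[0.99,1]$ give $\rho=100/\min_s\pi(s)$. Likelihoods are always computed given the weights. Those at time $r$ depend only on $w_0,\dots,w_{r-1}$.

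\item We allow, but do not require, some agents to be \emph{scripted}. The rules $g_{j,r}$ of such an agent are given tables that do not depend on the weights. Everything except the state and the signals is common knowledge.

\item \emph{Effort} is running time. We take $\mu$ to be rational, and the binary digits of the weights to be available on request. (If one counts arithmetic operations on real numbers, $\mu$ may be arbitrary.) An algorithm has \emph{error $\delta$} if, for every feasible history, it returns the correct votes with probability at least $1-\delta$ over its own coins. Its \emph{expected effort} is averaged over the state, the signals and the coins.
\end{itemize}

\section{A Simple Algorithm}
\label{sec:simple}

We recall the enumeration algorithm of \cite[Section 3]{KT}, which will be our last resort. From now on we fix a Bayesian agent $i$ and a time $t\ge1$.

Call a pair $(j,r)$ \emph{relevant} if $\mathrm{dist}(i,j)+r\le t$, with distance measured along the direction of observation. If $(j,r)$ is relevant, then so is $(l,q)$ for every $l\in\partial j$ and $q<r$. Hence all relevant votes are functions of the signals in the ball $B$ of radius $t$ around $i$. This ball has $n\le(d+1)^t$ nodes. An \emph{entry} is a triple $(j,r,h)$ with $(j,r)$ relevant and $h\in\cX\times\cS^{r|\partial j|}$. The number of entries is
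\[
D\le(t+1)\,n\,|\cX|\,k^{dt}=2^{O(td)}.
\]

The \emph{gap} of a vector is its largest coordinate minus its second largest. The \emph{margin} of a feasible entry of a Bayesian agent is
\[
\gamma(h)=\mathrm{gap}\big((w_r(s)P_s(h)/m(h))_{s\in\cS}\big)\in[0,1].
\]
Let $\gamma_t$ be the smallest of these margins.

The simple algorithm lists all $|\cX|^n$ signal vectors on $B$. Once it knows the relevant rules before time $r$, it finds the histories at time $r$ for every vector. It then sums probabilities to obtain each $P_s(h)$, and reads off $g_{j,r}$ on the feasible histories. The likelihoods are rationals of $O(n)$ bits, and $O(\log(2/\gamma_t))$ digits of the weights settle each decision. So if $\gamma_t>0$, the effort is at most
\begin{equation}\label{eq:brute}
|\cX|^n\,2^{O(td)}/\gamma_t .
\end{equation}

\section{The Sampling Algorithm on General Graphs}

\subsection{Margins}

Sampling can settle a decision only if its margin is not too small, so we begin with the margins. The first lemma is a variant of the winner gap bound of \cite{BV}.

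\begin{lemma}\label{lem:gap}
Let $p$ be a fixed probability vector on $\cS$, let $w$ be $\rho$-smooth, and put $\kappa=k^2\rho^2$. For every $\xi\ge0$,
\[
\P\big[\mathrm{gap}\big((w(s)p_s)_s\big)\le\xi\big]\le\kappa\,\xi .
\]
\end{lemma}

\begin{proof}
Choose $s^*$ with $p_{s^*}\ge1/k$. Let $A_s$ be the event that $s$ is a maximizer and the gap is at most $\xi$. It is empty if $p_s=0$. Otherwise, given the other coordinates, it confines $w(s)$ to an interval of length $\xi/p_s$. Thus $\P[A_{s^*}]\le k\rho\xi$.

For $s\ne s^*$, the event $A_s$ also requires $w(s^*)p_{s^*}\le p_s$, and hence $w(s^*)\le kp_s$. So $\P[A_s]\le(k\rho p_s)(\rho\xi/p_s)=k\rho^2\xi$. Summing over $s$ and using $\rho\ge1$ gives the result.
\end{proof}

In the standard model the lemma does not apply directly. The likelihoods depend on the prior through all earlier decisions, and could follow it so as to keep an agent nearly indifferent. The next theorem limits this effect.

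\begin{theorem}\label{thm:margin}
In the standard model, the priors with $\gamma_t\le\xi$ have measure at most $2^{O(dt^2)}\xi$. Under fluctuating payoffs, $\P[\gamma_t\le\xi]\le D\kappa\xi$.
\end{theorem}

\begin{proof}
For the second statement, apply Lemma~\ref{lem:gap} to each entry $(j,r,h)$ conditionally on $w_0,\dots,w_{r-1}$, and take a union bound.

For the first, recall that $M$ linear forms on $\mathbb{R}^k$ have at most $(2M+1)^k$ sign vectors in $\{-,0,+\}^M$. Indeed, a new form splits only the cells that meet its hyperplane, each into at most three parts. The maximal count therefore satisfies $f(M,k)\le f(M-1,k)+2f(M-1,k-1)$, and the bound follows by induction.

Suppose that a single vector $w\in(0,1]^{\cS}$ is used in all rounds. Let $R_r$ be the number of different systems of relevant rules $(g_{j,q})_{q<r}$ that arise as $w$ varies, so that $R_0=1$. One such system determines all the likelihoods at time $r$. Given these, the rules at time $r$ are determined by the signs of at most $k^2D$ linear forms $w(s)P_s(h)-w(s')P_{s'}(h)$. Therefore
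\[
R_{r+1}\le(2k^2D+1)^kR_r,\qquad\text{and so}\qquad R_t\le 2^{O(dt^2)}.
\]
It follows that every vector $(P_s(h)/m(h))_s$ arising for any $w$ belongs to one fixed set of at most $DR_t$ probability vectors. For $w$ uniform on the cube, Lemma~\ref{lem:gap} and a union bound over this set give $\P[\gamma_t\le\xi]\le DR_tk^2\xi$.

Finally, condition on $\sum_sw(s)\le1$, an event of probability $1/k!$. Then $\pi=w/\sum_sw(s)$ is uniform on the simplex. It induces the same rules as $w$, with margins at least as large. The required measure is thus at most $k!\,DR_tk^2\xi$.
\end{proof}

\subsection{Simulation with Unknown Votes}

We now describe a \emph{pass} with precision $\tau\in(0,1/2]$. It builds partial rules $\hg_{j,r}$ with values in $\cS\cup\{\unk\}$. Let
\[
N=\lceil\tau^{-1}\log_2(20kD/\tau)\rceil .
\]
For each state $s$, draw $N$ independent signal vectors on $B$ from their law given $s$. We call them the \emph{$s$-runs}. The same runs serve throughout the pass.

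Suppose that in every run, each relevant vote before time $r$ has received a simulated value $\hsigma_l(q)\in\cS\cup\{\unk\}$. For a relevant pair $(j,r)$, each run then gives $j$ a \emph{partial history} $(x_j,\hsigma_{\partial j}^{\,r-1})$. We say that it is \emph{compatible} with $h$ if $h$ can be obtained from it by filling in the unknown votes. The pass continues as follows.

\begin{enumerate}
\item For every $h$ and $s$, let $a_s(h)$ be the fraction of $s$-runs whose partial history equals $h$, and let $b_s(h)$ be the fraction whose partial history is compatible with $h$. Put
\[
\underline P_s(h)=\big(\sqrt{a_s(h)}-\sqrt\tau\big)_+^2,\qquad
\overline P_s(h)=\big(\sqrt{b_s(h)}+\sqrt\tau\big)^2 .
\]
\item If $j$ is scripted, set $\hg_{j,r}=g_{j,r}$. Otherwise compute, to within $\tau/4$,
\[
\Delta_s(h)=w_r(s)\underline P_s(h)-\max_{s'\ne s}w_r(s')\overline P_{s'}(h).
\]
Set $\hg_{j,r}(h)=s$ if the computed value exceeds $\tau/2$, which can happen for at most one $s$. If there is no such $s$, set $\hg_{j,r}(h)=\unk$.
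\item In each run, set $\hsigma_j(r)=\unk$ if the partial history contains an unknown vote. Otherwise obtain $\hsigma_j(r)$ by applying $\hg_{j,r}$ to it.
\end{enumerate}

For the analysis, let $f_s(h)$ be the fraction of $s$-runs in which the \emph{true} rules lead to $H_j(r)=h$. The runs are \emph{accurate up to time $r$} if
\begin{equation}\label{eq:accurate}
\big|\sqrt{f_s(h)}-\sqrt{P_s(h)}\big|\le\sqrt\tau
\end{equation}
for all states and all entries with time at most $r$. This event does not refer to the partial rules, so reusing the runs causes no difficulty.

\begin{claim}\label{cl:accurate}
For any weights, the runs are accurate up to time $t$ with probability at least $1-\tau/10$.
\end{claim}

\begin{proof}
The variable $Nf_s(h)$ is binomial with mean $NP_s(h)$. The relative entropy between Bernoulli laws with means $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. By the Chernoff bound, Eq.~\eqref{eq:accurate} therefore fails with probability at most $2e^{-N\tau}$. Take a union bound over the $kD$ cases.
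\end{proof}

We measure the ambiguity at an entry by $e(h)=\sum_s\big(b_s(h)-a_s(h)\big)$.

\begin{lemma}\label{lem:sound}
Suppose that the runs are accurate up to time $r$, and let $(j,r,h)$ be an entry. If $\hg_{j,r}(h)\ne\unk$, then $\hg_{j,r}(h)=g_{j,r}(h)$. If $\hg_{j,r}(h)=\unk$ and $h$ is feasible, then
\begin{equation}\label{eq:alternative}
\gamma(h)\,m(h)\le6\,e(h)\qquad\text{or}\qquad\gamma(h)^2\,m(h)\le316\,\tau .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $j$ is Bayesian, and we drop $h$ from the notation. By induction on $r$, every earlier simulated vote is either correct or unknown. Hence $a_s\le f_s\le b_s$, and Eq.~\eqref{eq:accurate} gives $\underline P_s\le P_s\le\overline P_s$. If $\hg_{j,r}(h)=s$, then $\Delta_s>0$, so $s$ is the unique maximizer of $w_r(s)P_s$. This proves the first statement.

Put $e_s=b_s-a_s$. We have $\underline P_s\ge a_s-2\sqrt{\tau a_s}$ and $\sqrt{b_s}\le\sqrt{P_s}+\sqrt\tau+\sqrt{e_s}$. Since $4\sqrt{\tau e_s}\le2\tau+2e_s$,
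\[
\overline P_s-\underline P_s\le e_s+\tau+4\sqrt{\tau b_s}\le3e_s+7\tau+4\sqrt{\tau m}.
\]
If the entry is undecided, the true maximizer $s$ has $\Delta_s\le\tau$. For the state $s'$ attaining the maximum in $\Delta_s$, we get
\[
\gamma m\le w_r(s)P_s-w_r(s')P_{s'}\le3e+15\tau+8\sqrt{\tau m}.
\]
If $\gamma m>6e$, this implies
\[
\gamma m\le30\tau+16\sqrt{\tau m}\le30\tau+\gamma m/2+128\tau/\gamma .
\]
As $\gamma\le1$, we conclude that $\gamma^2m\le316\tau$.
\end{proof}

The pass \emph{fails} if $\hg_{i,r}(H_i(r))=\unk$ for some $r\le t$, where $H_i(r)$ is the history that agent $i$ really observes. Our central estimate bounds the probability of failure by a multiple of $\tau$. A bound of order $\sqrt\tau$ would not suffice for what follows.

\begin{theorem}\label{thm:pass}
Let $\xi\in(0,1]$. Put $K=6/\xi$ if the weights are fixed, and $K=6\kappa$ under fluctuating payoffs. Then
\[
\P[\text{the pass fails and }\gamma_t\ge\xi]\le2^{O(td)}K^{t+1}\xi^{-2}\,\tau .
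\]
In the second case the probability is also over the weights.
\end{theorem}

\begin{proof}
Let $\cG_r$ be the event that the runs are accurate up to time $r$ and all margins up to time $r$ are at least $\xi$. These events decrease with $r$, and $\cG_r$ is determined by the runs and $w_0,\dots,w_r$. Let $\cG_{-1}$ be the sure event. For a relevant pair $(j,r)$ define
\[
E_{j,r}=\sum_he(h),\qquad
Z_{j,r}=\sum_{h:\,\hg_{j,r}(h)=\unk}m(h),\qquad
U_{j,r}=\frac{\#\{\text{runs with }\hsigma_j(r)=\unk\}}{N}.
\]
We relate these quantities by three inequalities.

A run whose partial history has no unknown vote adds nothing to $E_{j,r}$. If its earliest unknown vote is at time $q$, it is compatible with at most $k^{d(r-q)}$ histories. Hence
\begin{equation}\label{eq:E}
E_{j,r}\le\sum_{q<r}\sum_{l\in\partial j}k^{d(r-q)}\,U_{l,q}.
\end{equation}

A run has $\hsigma_j(r)=\unk$ for one of two reasons. Its partial history may contain an unknown vote, in which case it adds at least $1/N$ to $E_{j,r}$. Or its partial history may equal an undecided $h$. On $\cG_r$, Eq.~\eqref{eq:accurate} gives $a_s(h)\le f_s(h)\le2P_s(h)+2\tau$, and so
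\begin{equation}\label{eq:U}
U_{j,r}\le E_{j,r}+2Z_{j,r}+2kD\tau\qquad\text{on }\cG_r .
\end{equation}

The third inequality is
\begin{equation}\label{eq:Z}
\E[Z_{j,r};\cG_r]\le K\,\E[E_{j,r};\cG_{r-1}]+316D\tau/\xi^2 .
\end{equation}
It is trivial for a scripted agent. For a Bayesian agent we use Eq.~\eqref{eq:alternative}. On $\cG_r$, the entries satisfying the second alternative contribute at most $316D\tau/\xi^2$. If the weights are fixed, the first alternative gives $m(h)\le Ke(h)$ on $\cG_r$, which proves Eq.~\eqref{eq:Z}. Under fluctuating payoffs, condition on the runs and on $w_0,\dots,w_{r-1}$. This determines $\cG_{r-1}$, the likelihoods $P_s(h)$ and the numbers $e(h)$. By Lemma~\ref{lem:gap}, the first alternative has conditional probability at most $6\kappa e(h)/m(h)$. Multiplying by $m(h)$ and summing over feasible $h$ gives Eq.~\eqref{eq:Z} again.

Now let $u_r$ be the maximum of $\E[U_{j,r};\cG_r]$ over the relevant pairs with time $r$, and put
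\[
S_r=d\sum_{q<r}k^{d(r-q)}u_q,\qquad \lambda=(632+2k)D\tau/\xi^2,\qquad\Gamma=4dKk^d .
\]
Eqs.~\eqref{eq:E}--\eqref{eq:Z} give
\[
\E[E_{j,r};\cG_{r-1}]\le S_r,\qquad \E[Z_{j,r};\cG_r]\le KS_r+\lambda,\qquad u_r\le(1+2K)S_r+\lambda .
\]
Since $S_{r+1}=k^d(S_r+du_r)$ and $K\ge1$, we obtain $S_{r+1}+\lambda\le\Gamma(S_r+\lambda)$. As $S_0=0$, it follows that $\E[Z_{j,r};\cG_r]\le K\lambda\Gamma^r$.

Given the weights, the real history $H_i(r)$ is independent of the runs. It equals $h$ with probability $\sum_s\pi(s)P_s(h)\le m(h)$. By Claim~\ref{cl:accurate}, the probability in the theorem is thus at most
\[
\tau/10+\sum_{r\le t}\E[Z_{i,r};\cG_r]\le\tau/10+(t+1)K\lambda\Gamma^t\le2^{O(td)}K^{t+1}\xi^{-2}\tau .\qedhere
\]
\end{proof}

\subsection{The Agents' Calculations}

Let $L=\lceil n\log_2|\cX|\rceil$, so that $L\le2^{O(td)}$. Agent $i$ proceeds as follows.
\begin{enumerate}
\item She performs independent passes with $\tau=2^{-1},2^{-2},\dots,2^{-L}$. At the first pass that does not fail, she stops and returns $\hg_{i,r}(H_i(r))$ for $r\le t$.
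\item If all $L$ passes fail, she runs the simple algorithm of Section~\ref{sec:simple}.
\end{enumerate}
She does not need to know the margins.

\begin{lemma}\label{lem:effort}
If $\gamma_t>0$, this procedure has error $1/10$. With $\xi$ and $K$ as in Theorem~\ref{thm:pass}, its effort $W$ satisfies
\[
\E[W;\gamma_t\ge\xi]\le2^{O(td)}K^{t+1}\xi^{-3}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sound}, a wrong answer requires inaccurate runs in some pass. Whatever the history, this has probability at most $\sum_{\ell\ge1}2^{-\ell}/10=1/10$.

A pass makes $2^{O(td)}$ scans of its list of runs, and handles numbers of $2^{O(td)}$ bits. So for $\ell\le L$, pass number $\ell$ costs $2^{O(td)}2^\ell$ in expectation, regardless of what happened before it. By Eq.~\eqref{eq:brute}, the simple algorithm costs at most $2^{O(td)}2^L/\xi$ when $\gamma_t\ge\xi$. Each stage after the first is reached only if the previous pass failed. Therefore
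\[
\E[W;\gamma_t\ge\xi]\le\frac{2^{O(td)}}{\xi}\Big(1+\sum_{\ell=1}^L2^\ell\,\P[\text{pass $\ell$ fails and }\gamma_t\ge\xi]\Big).
\]
By Theorem~\ref{thm:pass}, each of the $L\le2^{O(td)}$ terms of the sum is at most $2^{O(td)}K^{t+1}\xi^{-2}$.
\end{proof}

To reach error $\delta\in(0,1)$, the agent repeats the procedure $O(\log(2/\delta))$ times and takes the majority answer. This gives our main result.

\begin{theorem}\label{thm:main}
Consider the standard model on any graph in which each agent observes at most $d$ others. Fix an agent $i$, a time $t\ge1$ and $\beta\in(0,1)$. For all priors outside a set of measure at most $\beta$, agent $i$ can compute her votes up to time $t$ with error $\delta$ and expected effort
\[
2^{O(dt^3)}\,\beta^{-t-4}\,\log(2/\delta).
\]
Moreover, for almost every prior $\pi$ there is a finite $C=C(G,i,\pi)$ such that the expected effort is at most $C\,2^{O(dt^3)}\log(2/\delta)$ for all $t\ge1$.
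\end{theorem}

\begin{proof}
By Theorem~\ref{thm:margin}, there is $\xi=\beta\,2^{-O(dt^2)}$ such that $\gamma_t\ge\xi$ outside a set of measure $\beta$. For these priors, Lemma~\ref{lem:effort} with $K=6/\xi$ bounds the expected effort of one repetition by $2^{O(td)}\xi^{-t-4}$. This is the first statement.

For the second, take $\beta=2^{-t}$, so that $\beta^{-t-4}=2^{O(t^2)}$. By the Borel--Cantelli lemma, almost every prior is exceptional for only finitely many $t$. Almost every prior also has $\gamma_t>0$ for all $t$. So the expected effort at the exceptional times is finite, and can be absorbed into $C$.
\end{proof}

One may take $\delta=2^{-2^{td}}$ without changing the order of the exponent. The same is true in the next theorem.

\begin{theorem}\label{thm:fluct}
Consider fluctuating payoffs on any graph in which each agent observes at most $d$ others. With probability at least $1-\beta$ over the payoffs, agent $i$ can compute her votes up to time $t$ with error $\delta$ and expected effort
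\[
2^{O(td)}\,\rho^{O(t)}\,\beta^{-4}\,\log(2/\delta).
\]
\end{theorem}

\begin{proof}
Take $\xi=\beta/(2D\kappa)$, so that $\P[\gamma_t<\xi]\le\beta/2$ by Theorem~\ref{thm:margin}. Lemma~\ref{lem:effort} with $K=6\kappa$ gives $\E[W;\gamma_t\ge\xi]\le2^{O(td)}\rho^{O(t)}\beta^{-3}$. By Markov's inequality, the payoffs for which $\gamma_t\ge\xi$ and the expected effort exceeds $2/\beta$ times this bound have probability at most $\beta/2$.
\end{proof}

For fixed $\rho$, taking $\beta=2^{-t}$ shows that almost surely the expected effort is $2^{O(td)}\log(2/\delta)$ for all large $t$.

\subsection{Sampling Algorithm: Extensions}

\subsubsection{Hubs, random graphs and rapid learning}

We note three consequences, treating $d$, $\rho$, $\beta$ and $\delta$ as constants.

We have not limited the number of agents who observe a given agent. Theorems~\ref{thm:main} and~\ref{thm:fluct} therefore allow any number of hubs at no cost, whereas the bound of \cite{KT} is multiplied by $|\cX|$ for each nearby hub.

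On a random regular graph, the balls cease to resemble trees by the time information has crossed the network. Our bounds continue to hold. For $t=O(\log|V|)$ they are quasi-polynomial in $|V|$ in the standard model, and polynomial under fluctuating payoffs. Enumeration is exponential in $|V|$ once $t$ reaches the diameter.

Finally, suppose that $\P[\sigma_i(t)\ne s]$ decays doubly exponentially in $t$, a property that we do not prove here. Then $O(\log\log(1/\eps))$ rounds bring it below $\eps$. The expected effort for these rounds is $\exp\big(O((\log\log(1/\eps))^3)\big)$ in the setting of Theorem~\ref{thm:main}, and polylogarithmic in $1/\eps$ in that of Theorem~\ref{thm:fluct}. This is the counterpart of \cite[Corollary 5.1]{KT} for general graphs.

\subsubsection{Trees of large degree}

On a tree, the likelihood of a history is determined by the statistics of single edges. Sampling these statistics avoids listing all histories.

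\begin{theorem}\label{thm:tree}
Consider Bayesian agents with fluctuating payoffs on an undirected tree of maximum degree $d$, and let $\eps\in(0,1)$. With effort $(d\rho)^{O(t)}\eps^{-3}$, agent $i$ can compute her votes up to time $t$ correctly with probability at least $1-\eps$. The probability is over the payoffs, the state, the signals and her coins.
\end{theorem}

\begin{proof}
We use the cavity factorization of \cite[Claim 4.1 and Theorem 4.2]{KT}. It states that for a history $h=(x_j,\sigma_{\partial j}^{r-1})$ on a tree,
\[
P_s(h)=\mu(x_j\,|\,s)\prod_{l\in\partial j}Q_{l,s}\big(\sigma_l^{r-1}\,\big\|\,\sigma_j^{r-2}\big).
\]
Here $\sigma_j^{r-2}$ is the trajectory of $j$ induced by $h$, and $Q_{l,s}$ is the law in state $s$ of the trajectory of $l$ when the votes of $j$ are held fixed.

Divide these identities for two consecutive times. This shows that given $s$ and $H_j(q)$, the votes $\sigma_l(q)$, $l\in\partial j$, are independent, and that the law of each depends only on $(\sigma_j^{q-1},\sigma_l^{q-1})$. So if $\nu^s_{j,l,q}$ is the law of $(\sigma_j^{q-1},\sigma_l^q)$ in state $s$, then
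\begin{equation}\label{eq:product}
P_s(h)=\mu(x_j\,|\,s)\prod_{q<r}\prod_{l\in\partial j}\nu^s_{j,l,q}\big(\sigma_l(q)\,\big|\,\sigma_j^{q-1},\sigma_l^{q-1}\big).
\end{equation}
Undefined conditional laws are taken to be uniform.

We build estimated rules for the relevant pairs, one time step after another. Each rule takes as input a history and the agent's own past votes. At time $r$, draw $N$ fresh runs for each state and play them with the estimated rules for earlier times. Let $\widehat\nu^s_{j,l,q}$, $q<r$, be the resulting empirical laws. Define $\widehat P_s$ by Eq.~\eqref{eq:product} with $\widehat\nu$ in place of $\nu$. The new rule maximizes $\widetilde w_r(s)\widehat P_s(h)$, where $\widetilde w_r$ is $w_r$ rounded down to within $N^{-1/2}$. We store only the tables $\widehat\nu$, each of size at most $k^{2t}$, and evaluate the rules on demand.

Let $\eta_r$ be the largest, over states and relevant pairs $(j,r)$, of the probability that the estimated rule errs when given the true history and the true past votes. This probability includes the randomness of the weights and the runs. With the true past votes as input, $\widehat P_s$ is a probability law on histories, and it does not depend on $w_r$. An error at $h$ implies
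\[
\gamma(h)m(h)\le\sum_s|P_s(h)-\widehat P_s(h)|+m(h)N^{-1/2}.
\]
By Lemma~\ref{lem:gap}, the error probability at $(j,r)$ is therefore at most
\[
\kappa\Big(\sum_s\E\|P_s-\widehat P_s\|_1+kN^{-1/2}\Big).
\]

Replace the factors in Eq.~\eqref{eq:product} one at a time, starting from the last. Each replacement changes the law by at most the $\nu$-average of the $\ell_1$ distance between the two conditional laws. That average is at most $2\|\nu-\widehat\nu\|_1$. Hence
\[
\|P_s-\widehat P_s\|_1\le2\sum_{q<r}\sum_{l\in\partial j}\|\nu^s_{j,l,q}-\widehat\nu^s_{j,l,q}\|_1 .
\]
If the runs were played with the true rules, each term would have mean at most $k^tN^{-1/2}$, by the Cauchy--Schwarz inequality. A fresh run gives a wrong value of $(\sigma_j^{q-1},\sigma_l^q)$ only if, at some time $q'\le q$, the estimated rule of an agent within distance $q-q'$ of $l$ errs on its true input. Thus
\[
\E\|\nu^s_{j,l,q}-\widehat\nu^s_{j,l,q}\|_1\le k^tN^{-1/2}+2\sum_{q'\le q}(d+1)^{q-q'}\eta_{q'} .
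\]
Combining the last three displays, we get
\[
\eta_r\le A+4k\kappa\sum_{q<r}(d+1)^{r-q}\eta_q,\qquad A=k\kappa(2dtk^t+1)N^{-1/2}.
\]
By induction, $\eta_r\le A(d+1)^r(1+4k\kappa)^r$. Agent $i$ applies her estimated rules in turn to her real observations, and errs with probability at most $\sum_{r\le t}\eta_r$. This is at most $\eps$ for some $N=(d\rho)^{O(t)}\eps^{-2}$. The effort is $d^{O(t)}N\,\mathrm{polylog}\,N$, which is within the stated bound.
\end{proof}

\section{Lower Bounds}

The \emph{randomized exponential time hypothesis}~\cite{IP,DHMTW} asserts that for some $c_0>0$, no randomized algorithm with error $1/3$ decides 3-SAT on $v$ variables in time $O(2^{c_0v})$.

We fix $\cS=\{0,1\}$ and the following signals: each $x_j$ equals $s$ with probability $1/2$, and otherwise is \emph{erased}, that is, equals a symbol $*$. We consider finite undirected networks in which some agents are scripted. Theorem~\ref{thm:main} applies to these networks. With $\beta=2^{-11}$ and $\delta=1/10$, it gives expected effort $2^{O(dt^3)}$.

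\begin{theorem}\label{thm:lower}
Assume the randomized exponential time hypothesis. There is $c>0$ such that for every $d\ge3$, no algorithm computes $\sigma_i(t)$ with error $1/10$ on all such networks of maximum degree $d$ and meets any one of the following bounds:
\begin{enumerate}
\item[(a)] expected effort $O(2^{cdt^3})$, for all priors outside a set of measure $2^{-11}$;
\item[(b)] expected effort $O(2^{2^{ct}})$, for the uniform prior;
\item[(c)] effort $O(2^{2^{ct}})$ on every feasible history, for all priors outside a set of measure $2^{-11}$.
\end{enumerate}
The exceptional sets may depend on the network, on $i$ and on $t$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Parts (b) and (c) are network versions of the reductions that make a single Bayesian decision hard, as in \cite{Liu}. Part (a) shows that both steps of our analysis are tight. The network first extracts about $dt^2$ digits of the prior, which lets it bring agents within $2^{-\Omega(dt^2)}$ of indifference. It then uses a chain of $\Omega(t)$ such agents, each of whom magnifies the probability of a rare event by $2^{\Omega(dt^2)}$.

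\appendix
\section{Hard networks: Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\varphi$ be a 3-CNF formula on $v$ variables, with $O(v^3)$ clauses. We fix $d$ and let $v$ be large. Write $\theta=\pi(1)/\pi(0)$.

\subsection{Circuits and judges}

Scripted agents of degree at most three can evaluate any Boolean circuit with fan-in two. A gate is an agent who votes its value at a set time and votes $0$ otherwise. A value needed in $f$ places is copied along a binary tree in $O(\log f)$ rounds. An agent who announces whether her signal is erased supplies a fair \emph{coin}, independent of the state. One further scripted agent $o$ announces her whole signal to the circuit, using two rounds. Let $\Q_s$ denote probability conditioned on $x_o=s$.

The only Bayesian agents are the \emph{judges}. Each judge has one scripted neighbor, her clerk, who announces a bit $Y$ at a set time. She may have $d-1$ more scripted neighbors, who before that time announce a string $U$ of coins, each neighbor giving one coin per round. Each of these neighbors is fed by a binary tree of scripted agents. Until the judge has responded, all other votes of her neighbors are $0$.

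The judge's \emph{verdict} is her vote in the round after $Y$ is announced. Afterwards the clerk passes the verdict and the judge's vote at time $0$ to the circuit. All her other votes are ignored. The clerk needs three neighbors, so the maximum degree is at most $d$.

For each judge the circuit prepares two bits $Y^{(0)}$ and $Y^{(1)}$, which do not depend on her own votes. It sets $Y=Y^{(s)}$ if $x_o=s$, and $Y=0$ if $x_o=*$. Given the state, the judge's signal is independent of $(U,Y)$. So if her signal is erased and she sees $U=u$ and $Y=1$, her verdict is $1$ when
\begin{equation}\label{eq:judge}
\theta\,\Q_1[Y^{(1)}=1\,|\,U=u]-\Q_0[Y^{(0)}=1\,|\,U=u]
\end{equation}
is positive, and $0$ when it is negative. For a judge who receives no string $U$, let $h^*$ be the history in which her signal is erased and $Y=1$.

Let $Z_0$ be the value of $\varphi$ on $v$ coins, and let $p_0=\P[Z_0=1]$. Then $p_0=0$ if $\varphi$ is unsatisfiable, and $p_0\ge2^{-v}$ otherwise.

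\subsection{Proof of part (a)}

Let $T$ be the least integer with $(d-1)T^3\ge v$, and put $M=2^{(d-1)T}$. Draw $\pi(1)$ uniformly from $(\frac12,\frac12+2^{-7})$. Then $\theta=1+\alpha/16$, where $\alpha\in(0,1)$ is almost surely irrational. Let $\alpha_1,\alpha_2,\dots$ be the digits of $\alpha$ in base $M$, and let $A_a=\sum_{b\le a}\alpha_bM^{-b}$. The network below has $2T$ judges and does not depend on $\pi$.

\paragraph{Reading the prior.}
Using coins, generate an index $I$ with $\P[I=a]=M^{1-a}/2$ for $1\le a\le T$, and $I=\infty$ otherwise. We define bits $C_1,\dots,C_T$ in turn. We put $R_a=C_I$ if $I\le a$, and $R_a=0$ otherwise; in particular $R_0=0$.

Judge $a\in\{1,\dots,T\}$ receives $(d-1)T$ fresh coins, read as a uniform element $U_a$ of $\{1,\dots,M\}$. Her bit $Y^{(1)}$ is a fresh coin. Her bit $Y^{(0)}$ is produced in one of three modes, chosen by fresh coins:
\begin{enumerate}
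\item with probability $1/2$, it is $1$;
\item with probability $1/4$, it is $R_{a-1}$;
\item with probability $1/4$, it indicates that a fresh uniform element of $\{1,\dots,8M^a\}$ is at most $U_a$.
\end{enumerate}
Let $C_a=1$ if the first mode is chosen and the verdict is $1$, and let $C_a=0$ otherwise.

We claim that under $\Q_0$, we have $C_a=1$ exactly when the first mode is chosen, the signal of judge $a$ is erased, and $U_a\le\alpha_a$. Suppose that this holds for all $b<a$. Under $\Q_0$, each such $C_b$ is then independent of $I$ and has mean $\alpha_b/(4M)$. Hence
\[
\Q_0[R_{a-1}=1]=\sum_{b<a}\frac{M^{1-b}}{2}\cdot\frac{\alpha_b}{4M}=\frac{A_{a-1}}{8}.
\]
The bit $R_{a-1}$ is independent of the fresh coins of judge $a$. So Eq.~\eqref{eq:judge} equals
\[
\Big(\frac12+\frac\alpha{32}\Big)-\Big(\frac12+\frac{A_{a-1}+uM^{-a}}{32}\Big),
\]
which is positive for $u\le\alpha_a$ and negative otherwise. Under $\Q_0$, a judge whose signal is not erased knows that $s=0$ and votes $0$. This proves the claim, and shows that $\Q_0[R_T=1]=A_T/8$.

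Using fresh coins, let $R$ equal $1$, $R_T$ or $0$ with probabilities $1/2$, $1/4$ and $1/4$. With $\zeta=M^{-T}$, we have
\[
\Q_0[R=1]=\frac12+\frac{A_T}{32},\qquad0<\alpha-A_T<\zeta .
\]

\paragraph{Magnifying a rare event.}
The remaining $T$ judges receive no string, and produce bits $Z_1,\dots,Z_T$. Write $p_a=\Q_0[Z_a=1]$. For the $a$-th of these judges, let $\Lambda_a$ be a conjunction of fresh coins with mean $\lambda_a=\zeta^{T-a}/2$. Let $Y^{(1)}$ be the conjunction of $\Lambda_a$ and one more fresh coin. Let $Y^{(0)}=R$ if $\Lambda_a=1$, and $Y^{(0)}=Z_{a-1}$ otherwise. Eq.~\eqref{eq:judge} becomes
\begin{equation}\label{eq:amplify}
\lambda_a\,\frac{\alpha-A_T}{32}-(1-\lambda_a)\,p_{a-1}.
\end{equation}
Let $Z_a$ indicate that $Y=1$, the judge voted $1$ at time $0$, and her verdict is $0$. Since $\theta>1$, under $\Q_0$ she votes $1$ at time $0$ exactly when her signal is erased.

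Suppose that $\varphi$ is unsatisfiable, so that $p_0=0$. If $p_{a-1}=0$, then Eq.~\eqref{eq:amplify} is positive, the verdict at $h^*$ is $1$, and $p_a=0$.

Suppose that $\varphi$ is satisfiable, so that $p_0\ge2^{-v}\ge\zeta^T$. If $p_{a-1}\ge\zeta^{T-a+1}/8$, then the subtracted term in Eq.~\eqref{eq:amplify} is at least $\zeta^{T-a+1}/16$, while the first term is less than $\zeta^{T-a+1}/64$. So the verdict at $h^*$ is $0$, and
\[
p_a=\tfrac12\,\Q_0[Y=1]\ge\lambda_a/4=\zeta^{T-a}/8 .
\]

By induction, the verdict of the last judge at $h^*$ is $0$ exactly when $\varphi$ is satisfiable. Since $\lambda_T=1/2$, this history has probability at least $\pi(1)/16\ge1/32$.

\paragraph{The reduction.}
The bits that depend only on coins are comparisons, conjunctions, and the value of $\varphi$. They are computed and distributed, along with $x_o$, in $O(\log(dT))$ rounds. The strings $U_a$ are announced in parallel in $O(T)$ rounds. Each judge then adds $O(1)$ rounds, because $R_a=R_{a-1}\vee(C_a\wedge[I=a])$. Distributing $R$ takes $O(\log T)$ rounds. For large $v$, the last verdict therefore comes at a time $t\le C_0T$, where $C_0$ is an absolute constant. The network and its tables can be written down in time $\mathrm{poly}(v)\,2^{O(td)}=2^{o(v)}$.

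Suppose that an algorithm meets bound (a). Run it for the last judge at $h^*$, drawing the digits of $\pi$ as it requests them. Stop it after $320$ times its stated bound. The prior is exceptional with probability at most $2^{-11}/2^{-7}=1/16$. For any other prior, the mean effort at $h^*$ is at most $32$ times the stated bound. So the algorithm is stopped with probability at most $1/10$, and it errs with probability at most $1/10$.

We have thus decided $\varphi$ with error less than $1/3$. Since $dT^3\le2v$ for large $v$, the time taken is at most $2^{2cC_0^3v+o(v)}$. This contradicts the hypothesis if $c<c_0/(2C_0^3)$.

\subsection{Proof of parts (b) and (c)}

We use a single judge with no string. Let $Z'$ be a conjunction of $v+1$ fresh coins.

For (c), put $Y^{(1)}=Z_0$ and $Y^{(0)}=Z'$, and draw the prior as above. The history $h^*$ is feasible, and Eq.~\eqref{eq:judge} equals $\theta p_0-2^{-v-1}$.

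For (b), replace each of these two bits by its disjunction with a fresh coin. Now $h^*$ has probability at least $1/8$. For $\theta=1$, Eq.~\eqref{eq:judge} equals $(p_0-2^{-v-1})/2$.

In both cases the verdict at $h^*$ is $1$ exactly when $\varphi$ is satisfiable. It comes at a time $t\le C'\log_2v$, for an absolute constant $C'$. Running the supposed algorithm at $h^*$ and stopping it as before decides $\varphi$ with error less than $1/3$, in time $\mathrm{poly}(v)\,2^{O(v^{cC'})}$. This contradicts the hypothesis if $c<1/C'$. \qed

\end{document}
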